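\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\mprob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Wlin}{W_{\mathrm{lin}}}
\newcommand{\risk}{\mathcal{M}}
\newcommand{\Sighat}{\widehat{\Sigma}}

\begin{document}

\begin{center}
{\bf\LARGE Robust Gaussian Estimation Under Wasserstein\\[3pt] Contamination in General Norms:\\[5pt] When Are Linear Adversaries Least Favorable?}

\vspace*{.25in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Under Wasserstein contamination, an adversary may move every observation, subject to a budget on the average displacement in a given norm. Lower bounds for Gaussian models are usually obtained from \emph{linear} adversaries, which apply an affine map and add Gaussian noise. We determine when this restriction costs only a constant factor in the budget. For any norm on $\real^p$ and any two Gaussian distributions, the best jointly Gaussian coupling costs at most $57K$ times the Wasserstein-1 distance, where $K$ is the $K$-convexity constant of the norm. In a separable Banach space, a bound of this kind holds if and only if the space does not contain the spaces $\ell_1^p$ uniformly. For the $\ell_1$- and $\ell_\infty$-norms, the worst-case ratio has order $\sqrt{\log p}$. We use these results to construct W-GAN-type estimators for centered Gaussian models. For $n \gtrsim p$ and sufficiently small contamination, we obtain the minimax rate for learning a Gaussian of bounded second moment in Wasserstein distance, for every norm with bounded type-2 constant. In the same regime, we obtain the minimax rate for well-conditioned covariance matrices in every Schatten norm, under $\ell_r$ contamination with $1<r\le\infty$. We also treat sparse regression with isotropic design and bounded coefficients. The guarantees hold with constant probability, and we do not claim that the estimators are computationally efficient.
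\end{abstract}

\section{Introduction}

A robust estimator should remain accurate when the data come from a perturbation of the assumed model. In the model of \citet{huber}, a small fraction of the observations is arbitrary. In the Wasserstein contamination model, every observation may be moved, provided the average displacement is at most $\epsilon$. \citet{liuloh} studied the latter model for Gaussian data and Euclidean displacements. Building on \citet{gao}, they showed that estimators based on Wasserstein generative adversarial networks (W-GANs) attain the minimax rates for location and covariance estimation. They asked whether their constraints on the parameter space can be removed and whether sparse regression can be handled. They also proposed building other measures of perturbation into the GAN.

The choice of norm for the displacements is part of the model. The $\ell_\infty$-norm describes quantization and small changes to every feature, the $\ell_1$-norm favors changes to a few features, and curves call for function space norms. For any of these choices, the first thing to understand is which Gaussian distributions an adversary can turn into one another. This amounts to knowing the Wasserstein-1 distance between two Gaussians. The classical formula applies only to the Wasserstein-2 distance and a Euclidean norm. The contamination terms in the lower bounds of \citet{liuloh} all come from jointly Gaussian couplings, that is, from adversaries that act linearly. Can a nonlinear adversary do substantially better?

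We show that the answer is governed by $K$-convexity, a notion from the geometry of Banach spaces. For every norm on $\real^p$ and every pair of Gaussians, linear couplings are optimal up to a factor $O(K)$, and a convex program gives the distance up to this factor (Theorem~\ref{ThmCompare}). No assumption on the covariance matrices is needed. The constant $K$ is $O(\log p)$ for every norm, and it is independent of $p$ for the $\ell_r$-norms with $1<r<\infty$. Conversely, in every separable Banach space that is not $K$-convex, nonlinear couplings are better by an unbounded factor (Theorem~\ref{ThmCharacter}). For $\ell_1$ and $\ell_\infty$, the worst-case factor has order $\sqrt{\log p}$, and for $\ell_\infty$ it occurs arbitrarily close to the identity covariance (Theorem~\ref{ThmGap}).

The proofs identify suitable discriminators, which we turn into estimators. For well-conditioned centered Gaussian models that are covered by few low-dimensional affine spaces, we bound the minimax risk from above and below by a single modulus of continuity. These bounds hold for every ground norm and every metric loss. For norms of type 2, a second estimator needs no constraint on the covariance matrix at all.

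Section~\ref{sec:background} describes the model and earlier work, and Section~\ref{sec:compare} compares linear and nonlinear couplings. Sections~\ref{sec:upper} and~\ref{sec:lower} contain the general minimax bounds. We apply them to covariance estimation in Section~\ref{sec:cov} and to regression in Section~\ref{sec:reg}. Section~\ref{sec:dis} lists open questions, and all proofs are in the appendices.

\textbf{Notation:} The ground norm is $\|\cdot\|$ and its dual is $\|\cdot\|_*$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_r$ is the $\ell_r$-norm. For matrices, $\|\cdot\|_\op$, $\|\cdot\|_F$, $\|\cdot\|_{S_s}$, and $\|\cdot\|_{\max}$ are the spectral, Frobenius, Schatten-$s$, and largest-entry norms, and $\langle U,V\rangle=\tr(U^TV)$. For $A\succeq0$, we write $\gamma_A=\mathcal N(0,A)$ and $\sigma_A(u)=(u^TAu)^{1/2}$. The letter $g$ denotes a standard Gaussian vector of the appropriate dimension. Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, are universal unless a dependence is indicated.

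\section{Background}
\label{sec:background}

\subsection{Robust estimation model}

For $q\ge1$, let $W_q(\mu,\nu)=\inf(\E\|X-Y\|^q)^{1/q}$, where the infimum runs over all couplings of $\mu$ and $\nu$. By Kantorovich duality, $W_1(\mu,\nu)$ is the maximum of $\E_\nu f-\E_\mu f$ over functions $f$ that are 1-Lipschitz for $\|\cdot\|$. As in the GAN literature, we call these functions discriminators.

Let $\Theta$ be a set of covariance matrices, let the loss $L$ be a pseudometric, and let $\epsilon>0$. We observe i.i.d.\ samples $X_1,\dots,X_n$ from a distribution $P$ with $W_1(P,\gamma_{\Sigma^*})\le\epsilon$ for some $\Sigma^*\in\Theta$. The minimax risk is
\[
\risk=\inf\Big\{\delta:\ \text{some estimator satisfies } \mprob\big(L(\Sighat,\Sigma^*)\le\delta\big)\ge0.9\ \text{for all such }(\Sigma^*,P)\Big\}.
\]
Using an optimal coupling, we may write $X_i=Z_i+\Delta_i$, where the $Z_i\sim\gamma_{\Sigma^*}$ are independent. By Markov's inequality, with probability at least $0.95$,
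\begin{equation}
\label{EqnBudget}
\epsilon_n:=\frac1n\sum_{i=1}^n\|\Delta_i\|\le20\epsilon.
\end{equation}
Our upper bounds use nothing else about the $\Delta_i$. They therefore also apply to an adversary who sees the whole clean sample before perturbing it.

\subsection{Linear adversaries and the ground norm}

\begin{definition}
For Gaussian distributions $\mu$ and $\nu$, let
\[
\Wlin(\mu,\nu)=\inf\big\{(\E\|X-Y\|^2)^{1/2}:\ X\sim\mu,\ Y\sim\nu,\ (X,Y)\text{ jointly Gaussian}\big\}.
\]
\end{definition}

In such a coupling, $Y$ is an affine function of $X$ plus independent Gaussian noise. Composing two such maps shows that $\Wlin$ satisfies the triangle inequality. The use of the second moment is only a convenience, since every Gaussian vector $G$ satisfies $(\E\|G\|^q)^{1/q}\le C\sqrt q\,\E\|G\|$ \citep{LT}. In particular, $W_1\le\Wlin$ and $W_q\le C\sqrt q\,\Wlin$.

For $V\in\real^{p\times k}$, define the norm $\ell(V)=(\E\|Vg\|^2)^{1/2}$. We will often use the elementary fact
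\begin{equation}
\label{EqnIdeal}
VV^T\preceq UU^T\quad\Longleftrightarrow\quad V=UJ\text{ for some }J\text{ with }\|J\|_\op\le1,
\qquad\text{and then }\ell(V)\le\ell(U).
\end{equation}

\begin{definition}
The (Gaussian) \emph{$K$-convexity constant} $K$ and the \emph{type-2 constant} $T$ of the norm are the least numbers such that
\[
\ell\big(\E[v(g)g^T]\big)\le K\,(\E\|v(g)\|^2)^{1/2},
\qquad
\ell\big((\E\,\xi\xi^T)^{1/2}\big)\le T\,(\E\|\xi\|^2)^{1/2}
\]
for all $k$, all square-integrable $v:\real^k\to\real^p$, and all square-integrable random vectors $\xi$.
\end{definition}

The following facts are standard \citep[see][]{pisier89}. We have $1\le K\le T$, and a norm and its dual have the same $K$. For $p\ge2$, every norm on $\real^p$ has $K\le C\log p$. Euclidean norms have $T=1$, the $\ell_r$-norm has $T\le\sqrt r$ for $r\ge2$, and the $\ell_\infty$-norm has $T\le C\sqrt{\log p}$. Consequently, $K$ is bounded in terms of $r$ for $1<r<\infty$, and $K\le C\sqrt{\log p}$ for $r\in\{1,\infty\}$.

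A Banach space \emph{contains $\ell_1^p$ uniformly} if, for every $p$, it has a subspace that is 2-isomorphic to $\ell_1^p$. By a theorem of \citet{pisier82}, if a space does not contain $\ell_1^p$ uniformly, then it is $K$-convex. This means that the constants $K$ of its finite-dimensional subspaces are bounded.

\subsection{Related work}

\citet{zjs} studied Wasserstein-1 contamination through minimum distance estimators with ridge function discriminators. \citet{liuloh} obtained the rate $\sqrt{p/n}+\epsilon$ for well-conditioned Gaussian covariance matrices in spectral norm. Later work treats Wasserstein-2 perturbations \citep{chao}, regret in regression \citep{nk}, and efficient algorithms under combined Wasserstein and outlier contamination \citep{ngs,pp}. The rates in this literature concern mainly Euclidean transport costs and their sliced versions.

For a Hilbert norm, the identity $W_2=\Wlin$ between Gaussians is classical \citep{dl,op,gelbrich}. It underlies the quadratic GANs of \citet{feizi} and \citet{zjt}. It holds because the cost depends only on second moments of the displacement, and \citet{peyre} uses the same reduction for other costs with this property. The cost $\E\|X-Y\|$ does not have it. We are not aware of an earlier characterization of the norms for which Gaussian couplings are approximately optimal.

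Several of our tools are classical. The use of $K$-convexity to linearize a random vector, and to lift a Gaussian vector from a quotient space, comes from Banach space theory \citep{ftj,pisier82,pisier89}. The estimator of Section~\ref{sec:upper} is a tournament in the style of \citet{birge}, with tests chosen in the spirit of \citet{yatracos}. The modulus of continuity method is due to \citet{donoho}.

\section{A general comparison theorem}
\label{sec:compare}

\subsection{Near-optimality of linear couplings}

For $A,B\succeq0$, put $S=A+B$ and consider the convex program
\begin{equation}
\label{EqnRho}
\rho(A,B)=\min\big\{\ell(V):\ V\in\real^{p\times p},\ VS^{1/2}+S^{1/2}V^T=B-A\big\}.
\end{equation}

\begin{theorem}
\label{ThmCompare}
For every norm on $\real^p$ and all $A,B\succeq0$:
\begin{enumerate}
\item[(a)] $\sqrt2\,\rho(A,B)\le\Wlin(\gamma_A,\gamma_B)\le2\rho(A,B)$;
\item[(b)] $\rho(A,B)\le14K\,W_1(\gamma_A,\gamma_B)$;
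\item[(c)] $\Wlin(\gamma_A,\gamma_B)\le\sqrt{\pi/2}\;T\,W_1(\gamma_A,\gamma_B)$.
\end{enumerate}
Moreover, for Gaussians $\mu,\nu$ with arbitrary means and covariances, and for all $q\ge1$,
\[
W_1(\mu,\nu)\le\Wlin(\mu,\nu)\le57K\,W_1(\mu,\nu),
\qquad W_q(\mu,\nu)\le C\sqrt q\,K\,W_1(\mu,\nu).
\]
\end{theorem}

We prove Theorem~\ref{ThmCompare} in Appendix~\ref{AppCompare}. The discriminator behind (b) is a quadratic form, extended in a Lipschitz manner outside a convex set. The couplings behind (a) and (c) come from the following exact criterion, which involves only one-dimensional projections.

\begin{lemma}
\label{LemCoupling}
Let $A,B,\Gamma\succeq0$. There is a jointly Gaussian coupling $(X,Y)$ of $\gamma_A$ and $\gamma_B$ with $\Cov(X-Y)\preceq\Gamma$ if and only if $|\sigma_A(u)-\sigma_B(u)|\le\sigma_\Gamma(u)$ for all $u\in\real^p$.
\end{lemma}

\begin{remark}
For the Euclidean norm, part (c) gives $W_2(\gamma_A,\gamma_B)\le\sqrt{\pi/2}\,W_1(\gamma_A,\gamma_B)$ in every dimension. The constant is optimal, since equality holds when $p=1$.
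\end{remark}

\begin{remark}
Fix any Gaussian model and any loss, and suppose $K$ is bounded. Up to a constant factor in $\epsilon$, the modulus of continuity of \citet{liuloh} is then the same for linear adversaries, for $W_1$ adversaries, and for $W_q$ adversaries of any fixed order.
\end{remark}

\subsection{Norms that favor nonlinear adversaries}

Let $\kappa$ be the supremum of $\Wlin/W_1$ over pairs of distinct Gaussians, so that $\kappa\le57K$. The next result, proved in Appendix~\ref{AppGap}, shows that this bound has the right order at both ends of the $\ell_r$ scale.

\begin{theorem}
\label{ThmGap}
Let $p\ge2$. For both the $\ell_1$-norm and the $\ell_\infty$-norm on $\real^p$, we have $\kappa\asymp\sqrt{\log p}$. Furthermore, for the $\ell_\infty$-norm and $0\prec aI\preceq A,B\preceq bI$,
\begin{equation}
\label{EqnInfty}
W_1(\gamma_A,\gamma_B)\le4\sqrt{\frac pa}\,\|A-B\|_{\max},
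\qquad
\Wlin(\gamma_A,\gamma_B)\ge c\sqrt{\frac{\log p}{b}}\;\frac{\|A-B\|_{S_1}}{p}.
\end{equation}
\end{theorem}

For a concrete example, let $p'\in(p/2,p]$ be a power of two. Let $H_0$ be the symmetric Sylvester--Hadamard matrix of order $p'$, divided by $\sqrt{p'}$ and padded with zeros. It has $p'$ singular values equal to 1. For the $\ell_\infty$-norm and $0<t\le1/2$, the bounds~\eqref{EqnInfty} give
\begin{equation}
\label{EqnHadamard}
W_1(\gamma_I,\gamma_{I+tH_0})\le8t,\qquad \Wlin(\gamma_I,\gamma_{I+tH_0})\ge ct\sqrt{\log p}.
\end{equation}

Together, the two theorems yield a characterization, proved in Appendix~\ref{AppCharacter}.

\begin{theorem}
\label{ThmCharacter}
For a separable real Banach space, the following are equivalent:
\begin{enumerate}
\item[(i)] There is a finite $\kappa$ such that $\Wlin(\mu,\nu)\le\kappa\,W_1(\mu,\nu)$ for all Gaussian measures $\mu,\nu$.
\item[(ii)] The space does not contain $\ell_1^p$ uniformly.
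\end{enumerate}
\end{theorem}

For instance, linear couplings of Gaussian processes are optimal up to constants in $L^r[0,1]$ for $1<r<\infty$, but not in $L^1[0,1]$ or $C[0,1]$.

\section{A general upper bound}
\label{sec:upper}

We now turn to finite samples. For $M\ge2$, let $\Theta_M=\{\Sigma:M^{-1}I\preceq\Sigma\preceq MI\}$. Because the ground norm is arbitrary, a change of variables lets any known positive definite matrix play the role of $I$. Define
\[
d(A,B)=\min\{\ell(V):V+V^T=B-A\},
\]
which is a norm of $B-A$. Theorem~\ref{ThmCompare} and~\eqref{EqnIdeal} show that, for $A,B\in\Theta_M$,
\begin{equation}
\label{EqnLocal}
\frac{d(A,B)}{20K\sqrt M}\le W_1(\gamma_A,\gamma_B)\le\Wlin(\gamma_A,\gamma_B)\le\sqrt{2M}\,d(A,B).
\end{equation}

\begin{definition}
For $\Theta\subseteq\Theta_M$, the \emph{linear modulus of continuity} is
\[
m(\epsilon,h)=\sup\big\{L(A,B):\ A,B\in\Theta,\ B-A=V+V^T+E,\ \ell(V)\le\epsilon,\ \|E\|_F\le h\big\}.
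\]
\end{definition}

The term $V+V^T$ represents what a linear adversary can do, and $E$ represents sampling error. We say that $\Theta$ has \emph{dimension at most} $D\ge1$ if it is covered by at most $e^D$ affine spaces, each of dimension at most $D$. This covers unstructured, banded, Toeplitz, and sparse matrices.

Our estimator plays a GAN game in a modified ground norm. Put $\tau=\epsilon\sqrt{n/D}$ and
\begin{equation}
\label{EqnNewNorm}
\|x\|'=\min_{y+z=x}\big(\|y\|^2+\tau^2|z|^2\big)^{1/2}.
\end{equation}
Primes indicate quantities computed in this norm, and we abbreviate $W'(A,B)=W_1'(\gamma_A,\gamma_B)$. Let $\mathcal S$ be a maximal $\epsilon$-separated subset of $(\Theta,d')$. For $A,B\in\mathcal S$, choose discriminators $f_{AB}=-f_{BA}$ that are 1-Lipschitz for $\|\cdot\|'$ and satisfy $\E_{\gamma_B}f_{AB}-\E_{\gamma_A}f_{AB}=W'(A,B)$. Say that $B$ \emph{beats} $A$ if
\[
\frac1n\sum_{i=1}^nf_{AB}(X_i)\ge\frac12\big(\E_{\gamma_A}f_{AB}+\E_{\gamma_B}f_{AB}\big).
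\]
The estimator $\Sighat$ minimizes $\operatorname{rad}(A)=\max\{W'(A,B):B\text{ beats }A\}$ over $A\in\mathcal S$.

\begin{theorem}
\label{ThmUpper}
Suppose $\Theta\subseteq\Theta_M$ has dimension at most $D$. For every ground norm, with probability at least $0.9$,
\[
\Sighat-\Sigma^*=V+V^T+E,\qquad\text{where}\quad \ell(V)\le C_MK^3\epsilon,\quad\|E\|_F\le C_MK^3\sqrt{D/n}.
\]
In particular, $\risk\le m\big(C_MK^3\epsilon,\ C_MK^3\sqrt{D/n}\big)$ for every loss.
\end{theorem}

The proof is in Appendix~\ref{AppUpper}. The estimator uses the value of $\epsilon$, but it does not depend on the loss.

\section{A general lower bound}
\label{sec:lower}

The same modulus bounds the risk from below, as we show in Appendix~\ref{AppLower}.

\begin{theorem}
\label{ThmLower}
For every $\Theta\subseteq\Theta_M$, every ground norm, and every loss,
\[
\risk\ge\tfrac12\,m\big(c_M\epsilon,\ c_M/\sqrt n\big).
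\]
This remains true if $P$ is required to be Gaussian with $\Wlin(P,\gamma_{\Sigma^*})\le\epsilon$.
\end{theorem}

\begin{remark}
Suppose $K$ and $M$ are bounded. The first arguments of $m$ in Theorems~\ref{ThmUpper} and~\ref{ThmLower} then agree up to constants. The second arguments differ by the factor $\sqrt D$, as is usual for two-point bounds. In the applications below, Fano's inequality supplies this factor.
\end{remark}

\section{Covariance matrix estimation}
\label{sec:cov}

\subsection{Unconstrained covariance matrices}

When $T$ is bounded, Lemma~\ref{LemCoupling} lets us work with the two-neuron discriminators $x\mapsto|u^Tx|$, provided the tolerance may depend on the direction $u$. Put
\[
\widehat\sigma(u)=\sqrt{\frac\pi2}\,\frac1n\sum_{i=1}^n|u^TX_i|,\qquad\delta=9\sqrt{\frac pn}.
\]
Let $\Theta$ be any closed set of positive semidefinite matrices, possibly all of them. Let $(\Sighat,\widehat\Gamma)$ minimize $\ell(\Gamma^{1/2})$ over $\Sigma\in\Theta$ and $\Gamma\succeq0$, subject to
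\begin{equation}
\label{EqnRidge}
|\widehat\sigma(u)-\sigma_\Sigma(u)|\le\sigma_\Gamma(u)+\delta\,\sigma_\Sigma(u)\qquad\text{for all }u\in\real^p.
\end{equation}
This estimator does not use $\epsilon$.

\begin{theorem}
\label{ThmFree}
Let $n\ge324p$. For every ground norm and every $\Sigma^*\in\Theta$, the estimator~\eqref{EqnRidge} satisfies
\[
\Wlin(\gamma_{\Sighat},\gamma_{\Sigma^*})\lesssim T\epsilon+\ell(\Sigma^{*1/2})\sqrt{p/n}
\]
with probability at least $0.9$. For the class $\Theta=\{\Sigma\succeq0:\E_{\gamma_\Sigma}\|X\|^2\le R^2\}$, the loss $\Wlin$, and $\epsilon\le R$,
\[
\epsilon+R\sqrt{p/n}\ \lesssim\ \risk\ \lesssim\ T\epsilon+R\sqrt{p/n}.
\]
\end{theorem}

See Appendix~\ref{AppFree} for the proof. If $T$ is bounded, Theorem~\ref{ThmCompare} shows that the same rate holds for the loss $W_q(\gamma_{\Sighat},\gamma_{\Sigma^*})$, for each fixed $q$.

\subsection{Schatten norm losses}

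\begin{theorem}
\label{ThmSchatten}
Let the ground norm be $\ell_r$ with $1<r\le\infty$, let the loss be $\|\Sighat-\Sigma^*\|_{S_s}$ with $1\le s\le\infty$, and let $\Theta=\Theta_M$. Put
\[
\alpha=\max\Big\{0,\ \frac12-\frac1r,\ \frac1s-\frac1r\Big\}.
\]
Assume $n\ge324p$ and $\epsilon\le1$. If $s>2$, assume also that $\epsilon p^\alpha\le1$. Then, with constants depending only on $r$ and $M$,
\[
\risk\asymp p^{1/s}\sqrt{\frac pn}+\epsilon\,p^\alpha.
\]
\end{theorem}

The proof is in Appendix~\ref{AppSchatten}. The case $r=2$, $s=\infty$ is the rate of \citet{liuloh}.

\begin{remark}
For $r=\infty$ and $s=1$, the contamination term is $\epsilon p$. By~\eqref{EqnInfty}, two members of $\Theta_M$ with $\Wlin\le\epsilon$ differ by only $O(\epsilon p/\sqrt{\log p})$ in this loss. Linear couplings therefore miss the minimax rate in this problem.
\end{remark}

\section{Linear regression}
\label{sec:reg}

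Let $X\sim\mathcal N(0,I_p)$ and $Y\mid X\sim\mathcal N(X^T\beta^*,1)$, where $|\beta^*|\le1$ and $\beta^*$ has at most $k$ nonzero entries, $1\le k\le p$. The adversary perturbs the joint distribution of $(X,Y)$.

\begin{theorem}
\label{ThmReg}
Let the ground norm be $\ell_r$ on $\real^{p+1}$ with $1<r<\infty$, and put $b=\max\{0,1/2-1/r\}$. Assume $k\log(ep/k)\le n$ and $\epsilon k^b\le1$. For the loss $|\widehat\beta-\beta^*|$, with constants depending only on $r$,
\[
\risk\asymp\sqrt{\frac{k\log(ep/k)}{n}}+\epsilon\,k^b.
\]
\end{theorem}

We derive Theorem~\ref{ThmReg} from the general bounds in Appendix~\ref{AppReg}.

\begin{remark}
Theorem 16 in the January 2021 version of \citet{liuloh} states a lower bound of order $\sqrt\epsilon$ for regression. Its proof uses the Gaussian formula for $W_2^2$ as a formula for $W_2$. After this is corrected, that construction gives order $\epsilon$, in agreement with Theorem~\ref{ThmReg}.
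\end{remark}

\section{Discussion and future work}
\label{sec:dis}

Linear couplings of Gaussians are optimal up to constants precisely in $K$-convex spaces. In such spaces, the effect of Wasserstein contamination on a Gaussian model can be read off from the convex program~\eqref{EqnRho}.

Several questions remain. The largest value of $\kappa$ over norms on $\real^p$ lies between $c\sqrt{\log p}$ and $C\log p$, and we do not know its order. We also do not know whether $W_2\le CW_1$ holds between Gaussians in every norm, or whether $T$ can be replaced by a function of $K$ in Theorem~\ref{ThmFree}. Finally, our estimators involve exponentially many candidates or infinitely many constraints. It would be interesting to know how the ground norm affects the rates attainable in polynomial time.

\begin{thebibliography}{99}
\small
\bibitem[Birg\'e(1983)]{birge} Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete} 65.
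\bibitem[Chao and Dobriban(2023)]{chao} Chao, P. and E. Dobriban (2023). Statistical estimation under distribution shift: Wasserstein perturbations and minimax theory. arXiv:2308.01853.
\bibitem[Chernozhukov et al.(2015)]{cck} Chernozhukov, V., D. Chetverikov, and K. Kato (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields} 162.
\bibitem[Choi et al.(1980)]{clr} Choi, M.-D., T.-Y. Lam, and B. Reznick (1980). Real zeros of positive semidefinite forms I. \emph{Math. Z.} 171.
\bibitem[Donoho and Liu(1991)]{donoho} Donoho, D. and R. Liu (1991). Geometrizing rates of convergence, II. \emph{Ann. Statist.} 19.
\bibitem[Dowson and Landau(1982)]{dl} Dowson, D. and B. Landau (1982). The Fr\'echet distance between multivariate normal distributions. \emph{J. Multivariate Anal.} 12.
\bibitem[Eldan(2013)]{eldan} Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23.
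\bibitem[Feizi et al.(2020)]{feizi} Feizi, S., F. Farnia, T. Ginart, and D. Tse (2020). Understanding GANs in the LQG setting: Formulation, generalization and stability. \emph{IEEE J. Sel. Areas Inf. Theory} 1.
\bibitem[Figiel and Tomczak-Jaegermann(1979)]{ftj} Figiel, T. and N. Tomczak-Jaegermann (1979). Projections onto Hilbertian subspaces of Banach spaces. \emph{Israel J. Math.} 33.
\bibitem[Gao et al.(2019)]{gao} Gao, C., J. Liu, Y. Yao, and W. Zhu (2019). Robust estimation and generative adversarial nets. \emph{ICLR}.
\bibitem[Gelbrich(1990)]{gelbrich} Gelbrich, M. (1990). On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. \emph{Math. Nachr.} 147.
\bibitem[Huber(1964)]{huber} Huber, P. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35.
\bibitem[Ledoux and Talagrand(1991)]{LT} Ledoux, M. and M. Talagrand (1991). \emph{Probability in Banach Spaces}. Springer.
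\bibitem[Lewis(1979)]{lewis} Lewis, D. (1979). Ellipsoids defined by Banach ideal norms. \emph{Mathematika} 26.
\bibitem[Liu and Loh(2021)]{liuloh} Liu, Z. and P.-L. Loh (2021). Robust W-GAN-based estimation under Wasserstein contamination. arXiv preprint.
\bibitem[Nietert et al.(2024)]{ngs} Nietert, S., Z. Goldfeld, and S. Shafiee (2024). Robust distribution learning with local and global adversarial corruptions. arXiv:2406.06509.
\bibitem[Nietert and Kuhn(2026)]{nk} Nietert, S. and D. Kuhn (2026). Regret-optimal Wasserstein-robust linear regression. arXiv:2610.42109.
\bibitem[Olkin and Pukelsheim(1982)]{op} Olkin, I. and F. Pukelsheim (1982). The distance between two random vectors with given dispersion matrices. \emph{Linear Algebra Appl.} 48.
\bibitem[Peyr\'e(2026)]{peyre} Peyr\'e, G. (2026). Muon dynamics as a spectral Wasserstein flow. arXiv:2604.04891.
\bibitem[Pisier(1982)]{pisier82} Pisier, G. (1982). Holomorphic semi-groups and the geometry of Banach spaces. \emph{Ann. of Math.} 115.
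\bibitem[Pisier(1989)]{pisier89} Pisier, G. (1989). \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press.
\bibitem[Pittas and Pensia(2024)]{pp} Pittas, T. and A. Pensia (2024). Optimal robust estimation under local and global corruptions: Stronger adversary and smaller error. arXiv:2410.17230.
\bibitem[Raskutti et al.(2011)]{rwy} Raskutti, G., M. Wainwright, and B. Yu (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Trans. Inform. Theory} 57.
\bibitem[Rosenblum and Rovnyak(1971)]{rr} Rosenblum, M. and J. Rovnyak (1971). The factorization problem for nonnegative operator valued functions. \emph{Bull. Amer. Math. Soc.} 77.
\bibitem[Yatracos(1985)]{yatracos} Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13.
\bibitem[Zhu et al.(2020)]{zjt} Zhu, B., J. Jiao, and D. Tse (2020). Deconstructing generative adversarial networks. \emph{IEEE Trans. Inform. Theory} 66.
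\bibitem[Zhu et al.(2022)]{zjs} Zhu, B., J. Jiao, and J. Steinhardt (2022). Generalized resilience and robust statistics. \emph{Ann. Statist.} 50.
\end{thebibliography}

\appendix

\section{Proofs of the comparison theorems}

Every jointly Gaussian coupling of $\gamma_A$ and $\gamma_B$ can be written as $X=Fg$, $Y=Gg$. Its cost is $\ell(G-F)$, and
\begin{equation}
\label{EqnDifference}
B-A=\tfrac12\big[(G-F)(G+F)^T+(G+F)(G-F)^T\big],\qquad (G+F)(G+F)^T\preceq2(A+B).
\end{equation}

\subsection{Proof of Lemma~\ref{LemCoupling}}

Necessity is the triangle inequality in $L^2$. For sufficiency, we use the spectral factorization theorem for matrix polynomials \citep{rr,clr}. It states that a real symmetric matrix polynomial $\Psi(t)$ that is positive semidefinite for all $t\in\real$ equals $G(t)G(t)^T$ for some real, possibly rectangular, matrix polynomial $G$. Take
\[
\Psi(t)=t^4A-t^2(A+B-\Gamma)+B.
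\]
The hypothesis says that $\sigma_A^2+\sigma_B^2-\sigma_\Gamma^2\le2\sigma_A\sigma_B$. Hence $u^T\Psi(t)u\ge(t^2\sigma_A(u)-\sigma_B(u))^2\ge0$, and the theorem applies. Comparing leading terms shows that $G$ has degree at most two, say $G(t)=G_0+tG_1+t^2G_2$. Comparing coefficients gives
\[
G_2G_2^T=A,\qquad G_0G_0^T=B,\qquad G_1G_1^T+G_0G_2^T+G_2G_0^T=\Gamma-A-B.
\]
Set $X=G_2g$ and $Y=-G_0g$. Then $\Cov(X-Y)=\Gamma-G_1G_1^T\preceq\Gamma$. \qed

\subsection{Proof of Theorem~\ref{ThmCompare}}
\label{AppCompare}

Write $\rho=\rho(A,B)$. We may assume $A\neq B$ in parts (a)--(c).

\paragraph{Part (a).} Take any coupling $X=Fg$, $Y=Gg$. By~\eqref{EqnDifference} and~\eqref{EqnIdeal}, we have $G+F=\sqrt2S^{1/2}J$ with $\|J\|_\op\le1$. The matrix $V=(G-F)J^T/\sqrt2$ is then feasible in~\eqref{EqnRho}, and $\ell(V)\le\ell(G-F)/\sqrt2$. Thus the program is feasible and $\sqrt2\rho\le\Wlin$.

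Conversely, if $V$ is optimal in~\eqref{EqnRho}, then
\[
|\sigma_B(u)^2-\sigma_A(u)^2|\le2|V^Tu|\,\sigma_S(u)\le2|V^Tu|\big(\sigma_A(u)+\sigma_B(u)\big).
\]
Lemma~\ref{LemCoupling} with $\Gamma=4VV^T$ gives a jointly Gaussian coupling such that
\begin{equation}
\label{EqnGoodCoupling}
(\E\|X-Y\|^2)^{1/2}\le2\rho.
\end{equation}

\paragraph{Part (b).} We construct a quadratic discriminator, truncate it, and control the truncation error with the coupling~\eqref{EqnGoodCoupling}.

The value $\rho$ is the quotient norm of $B-A$ under the map $V\mapsto VS^{1/2}+S^{1/2}V^T$. By the Hahn--Banach theorem, there is a symmetric $Q$ such that, with $U=2QS^{1/2}$,
\begin{equation}
\label{EqnDual}
\langle Q,B-A\rangle=\rho,\qquad|\langle U,V\rangle|\le\ell(V)\quad\text{for all }V\in\real^{p\times p}.
\end{equation}
Taking $V=xu^T$ shows that $\|Uu\|_*\le|u|$ for all $u$.

Let $\xi(x)=\|2Qx\|_*$. Since $A\preceq S$, the vector $X$ has the law of $S^{1/2}Jg$ for some $\|J\|_\op\le1$. So $\xi(X)$ has the law of $\|UJg\|_*$, which is a 1-Lipschitz function of $g$. Choose a measurable $v$ with $\|v(g)\|\le1$ and $\langle UJg,v(g)\rangle=\|UJg\|_*$. Then
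\[
\E\,\xi(X)=\big\langle U,\E[v(g)g^T]J^T\big\rangle\le\ell\big(\E[v(g)g^T]\big)\le K.
\]
Gaussian concentration gives $\mprob(\xi(X)>K+t)\le e^{-t^2/2}$ for $t\ge0$. Integrating this tail gives $(\E\,\xi(X)^4)^{1/4}\le K+2$. The same bounds hold for $Y$. Put $\zeta=\max\{\xi(X),\xi(Y)\}$ and $\lambda=K+t$. By Cauchy--Schwarz,
\begin{equation}
\label{EqnTail}
\E\big[\zeta^21\{\zeta>\lambda\}\big]\le2(K+2)^2e^{-t^2/4}.
\end{equation}

The function $\phi(x)=x^TQx$ satisfies
\[
|\phi(y)-\phi(x)|=|\langle y-x,Q(x+y)\rangle|\le\max\{\xi(x),\xi(y)\}\,\|x-y\|.
\]
It is therefore $\lambda$-Lipschitz on $\{\xi\le\lambda\}$. Its extension
\[
f(x)=\inf_{y:\,\xi(y)\le\lambda}\big\{\phi(y)+\lambda\|x-y\|\big\}
\]
is $\lambda$-Lipschitz on $\real^p$ and agrees with $\phi$ on $\{\xi\le\lambda\}$. Consequently,
\[
\big|(f-\phi)(Y)-(f-\phi)(X)\big|\le2\zeta\,1\{\zeta>\lambda\}\,\|X-Y\|.
\]
By~\eqref{EqnGoodCoupling} and~\eqref{EqnTail}, the right side has expectation at most $4\sqrt2(K+2)e^{-t^2/8}\rho$. For $t=6K$ this is less than $\rho/2$, because $K\ge1$. Since $\E\phi(Y)-\E\phi(X)=\rho$ by~\eqref{EqnDual}, we conclude that
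\[
\rho/2\le\E f(Y)-\E f(X)\le7K\,W_1(\gamma_A,\gamma_B).
\]

\paragraph{Part (c).} For any integrable random vector $\Delta$, define
\[
\Gamma_\Delta=\frac\pi2\,\E\|\Delta\|\cdot\E\frac{\Delta\Delta^T}{\|\Delta\|},
\]
with the convention $0/0=0$. Cauchy--Schwarz and the definition of $T$ give
\begin{equation}
\label{EqnReweight}
\sqrt{\pi/2}\;\E|u^T\Delta|\le\sigma_{\Gamma_\Delta}(u),\qquad\ell(\Gamma_\Delta^{1/2})\le\sqrt{\pi/2}\;T\,\E\|\Delta\|.
\end{equation}
Now let $\Delta=Y-X$ for an arbitrary coupling of $\gamma_A$ and $\gamma_B$. Since $\sigma_A(u)=\sqrt{\pi/2}\,\E|u^TX|$, and likewise for $B$, we have $|\sigma_A-\sigma_B|\le\sigma_{\Gamma_\Delta}$. Lemma~\ref{LemCoupling} proves (c).

\paragraph{Arbitrary means.} The means of $\mu$ and $\nu$ differ by at most $W_1(\mu,\nu)$ in norm. The centered versions are thus within $2W_1(\mu,\nu)$ of each other. Parts (a) and (b) give $\Wlin(\mu,\nu)\le(1+56K)W_1(\mu,\nu)$. The bound on $W_q$ follows from $W_q\le C\sqrt q\,\Wlin$. \qed

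\subsection{Proof of Theorem~\ref{ThmGap}}
\label{AppGap}

The upper bounds on $\kappa$ follow from Theorem~\ref{ThmCompare}. For $\ell_\infty$, the lower bound on $\kappa$ follows from~\eqref{EqnInfty} through the example~\eqref{EqnHadamard}. It remains to treat $\ell_1$ and to prove~\eqref{EqnInfty}.

\paragraph{The $\ell_1$-norm.} The idea is that a very large variance along a subspace reduces the transport problem to the quotient space. Since $\kappa\ge1$, we may assume $p\ge5$. Let $k=\lfloor\log_5p\rfloor$, and let $\theta_1,\dots,\theta_p$ be unit vectors of $\real^k$ that include a $1/2$-net of the sphere. Define $\Pi x=\sum_jx_j\theta_j$. The image of the $\ell_1$ unit ball under $\Pi$ contains the Euclidean ball of radius $1/2$. Let $v(y)$ be the point of least Euclidean norm in $\{x:\Pi x=y,\ \|x\|_1\le2|y|\}$. Fix a linear right inverse $J$ of $\Pi$, and set $w(y)=v(y)-Jy$. Then $w$ is odd, takes values in $\ker\Pi$, and satisfies $|w(y)|\le C_p|y|$.

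Let $z$ be a standard Gaussian vector of $\ker\Pi$, independent of $g\in\real^k$. For $R>0$, let $\mu$ be the law of $Rz$ and let $\nu$ be the law of $Rz+Jg$. In any jointly Gaussian coupling, the displacement $\Delta$ is a centered Gaussian vector with $\Pi\Delta\sim\mathcal N(0,I_k)$. Therefore
\[
k=\E|\Pi\Delta|^2=\sum_j\E\big[\Delta_j\langle\theta_j,\Pi\Delta\rangle\big]\le\sum_j(\E\Delta_j^2)^{1/2}=\sqrt{\pi/2}\;\E\|\Delta\|_1,
\]
and so $\Wlin(\mu,\nu)\ge\sqrt{2/\pi}\,k$.

Now let $f$ be 1-Lipschitz for $\ell_1$, and put $\bar f(x)=\E f(x+Rz)$. For $w\in\ker\Pi$, the directional derivative is $\partial_w\bar f(x)=R^{-1}\E[f(x+Rz)\langle z,w\rangle]$. It is linear in $w$, and
\[
|\partial_w\bar f(x)-\partial_w\bar f(0)|\le\|x\|_1|w|/R.
\]
Integrating along the segment from $Jg$ to $v(g)$ gives
\[
\big|\bar f(v(g))-\bar f(Jg)-\partial_{w(g)}\bar f(0)\big|\le C_p|g|^2/R.
\]
The term $\partial_{w(g)}\bar f(0)$ has mean zero, because $w$ is odd. Hence
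\[
\E_\nu f-\E_\mu f=\E\bar f(Jg)-\bar f(0)\le\E\|v(g)\|_1+C_p/R\le2\sqrt k+C_p/R.
\]
For large $R$, we get $W_1(\mu,\nu)\le3\sqrt k$. Thus $\kappa\gtrsim\sqrt k\asymp\sqrt{\log p}$.

\paragraph{The first inequality in~\eqref{EqnInfty}.} We combine Gaussian interpolation, as in \citet{cck}, with a martingale argument in the spirit of \citet{eldan}. By mollification, it suffices to consider smooth $f$ with $\|\nabla f\|_1\le1$ and bounded derivatives of all positive orders. We claim that every such $f$ satisfies
\begin{equation}
\label{EqnHessian}
\sum_{i,j}|\E\,\partial_{ij}f(g)|\le7\sqrt p.
\end{equation}

Let $(\omega_t)_{0\le t\le1}$ be a standard Brownian motion in $\real^p$. Set $\eta(t)=\E[\nabla f(\omega_1)\mid\omega_t]$ and $H(t)=\E[\nabla^2f(\omega_1)\mid\omega_t]$. Then $d\eta=H\,d\omega$ and $\|\eta(t)\|_1\le1$, and the matrix $H(t)$ is symmetric. The left side of~\eqref{EqnHessian} is at most $\E\int_0^1\sum_{i,j}|H_{ij}|\,dt$.

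At each time, let $H_i$ be the $i$th row of $H$, and let $N_i=\#\{j:|\eta_j|\ge|\eta_i|\}$. The coordinate of $j$th largest magnitude has $N_i\ge j$, so $\sum_iN_i^{-1/2}\le2\sqrt p$. Symmetry of $H$ and two applications of Cauchy--Schwarz give
\begin{equation}
\label{EqnRanks}
\sum_{i,j}|H_{ij}|\le2\sum_i\sum_{j:\,|\eta_j|\ge|\eta_i|}|H_{ij}|\le2\sum_iN_i^{1/2}|H_i|\le2\,(2\sqrt p)^{1/2}\Big(\sum_iN_i^{3/2}|H_i|^2\Big)^{1/2}.
\end{equation}
Let $\psi$ be the $C^2$ function with $\psi(0)=\psi'(0)=0$ and $\psi''(x)=\min\{p,1/|x|\}^{3/2}$. Since $\int_0^\infty\psi''=3\sqrt p$, we have $0\le\psi(x)\le3\sqrt p\,|x|$. Since $N_i\le p$ and $N_i|\eta_i|\le1$, we also have $N_i^{3/2}\le\psi''(\eta_i)$. By It\^o's formula,
\[
\E\int_0^1\sum_iN_i^{3/2}|H_i|^2\,dt\le\E\int_0^1\sum_i\psi''(\eta_i)|H_i|^2\,dt\le2\,\E\sum_i\psi(\eta_i(1))\le6\sqrt p.
\]
With~\eqref{EqnRanks} and Jensen's inequality, this proves~\eqref{EqnHessian}, as $2\sqrt{12}<7$.

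Now put $\Sigma_t=(1-t)A+tB$. Gaussian interpolation gives
\[
\E_{\gamma_B}f-\E_{\gamma_A}f=\frac12\int_0^1\big\langle B-A,\ \E_{\gamma_{\Sigma_t}}\nabla^2f\big\rangle\,dt.
\]
Since $\Sigma_t\succeq aI$, the distribution $\gamma_{\Sigma_t}$ is the law of $\sqrt a\,g+Z$ with $Z$ independent of $g$. Condition on $Z$ and apply~\eqref{EqnHessian} to $x\mapsto f(\sqrt a\,x+Z)/\sqrt a$. This bounds the integrand by $7\sqrt{p/a}\,\|A-B\|_{\max}$, as required.

\paragraph{The second inequality in~\eqref{EqnInfty}.} Let $v(g)=\operatorname{sign}(g_i)e_i$, where $i$ maximizes $|g_i|$. By symmetry, $\E[v(g)g^T]=p^{-1}\E\|g\|_\infty I$. Every $V\in\real^{p\times p}$ therefore satisfies
\[
p^{-1}\E\|g\|_\infty\,\tr V=\E\langle v(g),Vg\rangle\le\ell(V).
\]
For a matrix $V$ of any width, $\|V\|_{S_1}=\tr(VJ)$ for some $\|J\|_\op\le1$. By~\eqref{EqnIdeal}, it follows that $\|V\|_{S_1}\le Cp\,\ell(V)/\sqrt{\log p}$. Finally,~\eqref{EqnDifference} gives $\|A-B\|_{S_1}\le2\sqrt b\,\|G-F\|_{S_1}$ for every jointly Gaussian coupling. \qed

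\subsection{Proof of Theorem~\ref{ThmCharacter}}
\label{AppCharacter}

If two measures are supported on a subspace, both $W_1$ and $\Wlin$ can be computed within that subspace. By Theorem~\ref{ThmGap}, a subspace that is 2-isomorphic to $\ell_1^p$ carries Gaussians with $\Wlin/W_1\ge c\sqrt{\log p}$. So (i) implies (ii).

Assume (ii). By Pisier's theorem, all finite-dimensional subspaces have $K\le K_0$ for some finite $K_0$. A Gaussian vector in a separable Banach space has a representation $x_0+\sum_{j\ge1}g_jx_j$ that converges in $L^2$ \citep{LT}. Let $\mu_k$ and $\nu_k$ be the laws of the $k$th partial sums for $\mu$ and $\nu$. Adding independent copies of the two tails to a jointly Gaussian coupling of $\mu_k$ and $\nu_k$ shows that, as $k\to\infty$,
\[
\Wlin(\mu,\nu)\le\Wlin(\mu_k,\nu_k)+o(1)\le57K_0W_1(\mu_k,\nu_k)+o(1)=57K_0W_1(\mu,\nu)+o(1).
\]
This proves (i). \qed

\section{General upper and lower bounds}

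\subsection{Proof of Theorem~\ref{ThmUpper}}
\label{AppUpper}

\paragraph{The modified norm.} Given $v:\real^k\to\real^p$, split $v=y+z$ pointwise, optimally in~\eqref{EqnNewNorm}. Put $V_1=\E[y(g)g^T]$ and $V_2=\E[z(g)g^T]$. The definition of $K$ and Bessel's inequality give
\begin{equation}
\label{EqnLift}
\ell'(V_1+V_2)^2\le\ell(V_1)^2+\tau^2\|V_2\|_F^2\le K^2\,\E\big(\|v(g)\|'\big)^2.
\end{equation}
Thus $K'\le K$, and~\eqref{EqnLocal} holds for $W'$ and $d'$. Taking $v(g)=Vg$ in~\eqref{EqnLift} also shows that every matrix $V$ splits as
\begin{equation}
\label{EqnSplit}
V=V_1+V_2,\qquad\ell(V_1)\le K\ell'(V),\qquad\tau\|V_2\|_F\le K\ell'(V).
\end{equation}

\paragraph{Sampling error.} Fix $A\in\mathcal S$ with $d'(A,\Sigma^*)\le\epsilon$. Then $W'(A,\Sigma^*)\le\sqrt{2M}\epsilon$. For $B\in\mathcal S$, define
\[
\xi_B=\frac1n\sum_{i=1}^nf_{AB}(Z_i)-\E_{\gamma_{\Sigma^*}}f_{AB}.
\]
Since $\|x\|'\le\tau|x|$, Gaussian concentration gives
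\[
\mprob(\xi_B>t)\le\exp\Big(-\frac{nt^2}{2M\tau^2}\Big)=\exp\Big(-\frac{Dt^2}{2M\epsilon^2}\Big).
\]
Let $j\ge1$. By~\eqref{EqnLocal}, any $B$ with $W'(A,B)\le(j+1)\epsilon$ has $d'(A,B)\le40K\sqrt Mj\epsilon$. The volume bound in each of the affine spaces covering $\Theta$ shows that $\mathcal S$ contains at most $(CK\sqrt Mj)^D$ such points. Hence the probability that $\xi_B>W'(A,B)/4$ for some $B$ with $W'(A,B)>j_0\epsilon$ is at most
\[
\sum_{j\ge j_0}\Big(CK\sqrt M\,j\,e^{-j^2/(32M)}\Big)^D.
\]
This is at most $0.05$ for $j_0=\lceil C_MK\rceil$. We work outside this event and on the event~\eqref{EqnBudget}.

\paragraph{The tournament.} Since $\|x\|'\le\|x\|$, replacing the $Z_i$ by the $X_i$ changes the empirical mean of $f_{AB}$ by at most $20\epsilon$. So if $B$ beats $A$, then
\[
\tfrac12W'(A,B)\le20\epsilon+\sqrt{2M}\epsilon+\xi_B.
\]
Either $W'(A,B)\le j_0\epsilon$ or $\xi_B\le W'(A,B)/4$, and in both cases $W'(A,B)\le C_MK\epsilon$. Thus $\operatorname{rad}(\Sighat)\le\operatorname{rad}(A)\le C_MK\epsilon$. One of $A$ and $\Sighat$ beats the other, so $W'(A,\Sighat)\le C_MK\epsilon$. By~\eqref{EqnLocal}, we get $d'(\Sigma^*,\Sighat)\le C_MK^2\epsilon$. The splitting~\eqref{EqnSplit} and the identity $\epsilon/\tau=\sqrt{D/n}$ complete the proof. \qed

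\subsection{Proof of Theorem~\ref{ThmLower}}
\label{AppLower}

Take $c_M=1/(2M)$. Let $A,B\in\Theta$ satisfy $B-A=V+V^T+E$, with $\ell(V)\le c_M\epsilon$ and $\|E\|_F\le c_M/\sqrt n$. Then $A+E\in\Theta_{2M}$, and~\eqref{EqnLocal} gives
\[
\Wlin(\gamma_B,\gamma_{A+E})\le2\sqrt M\,\ell(V)\le\epsilon.
\]
Both $(\Sigma^*,P)=(A,\gamma_A)$ and $(\Sigma^*,P)=(B,\gamma_{A+E})$ are therefore admissible. Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$,
\[
\mathrm{KL}\big(\gamma_{A+E}^{\otimes n}\,\|\,\gamma_A^{\otimes n}\big)\le\frac n2\|A^{-1/2}EA^{-1/2}\|_F^2\le\frac18.
\]
By Pinsker's inequality, the two laws of the sample are within $1/4$ in total variation. Under one of them, any estimator has loss at least $L(A,B)/2$ with probability at least $3/8$. \qed

\section{Proofs for covariance estimation}

We use two standard lower bounds. First, if $A,B\in\Theta$ and $W_1(\gamma_A,\gamma_B)\le\epsilon$, then $P=\gamma_A$ is admissible for both parameters, so
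\begin{equation}
\label{EqnTwoPoint}
\risk\ge L(A,B)/2.
\end{equation}
The second concerns clean data.

\begin{lemma}
\label{LemFano}
For $n\ge p$, there is a finite subset of $\Theta_2$ whose members are separated by $cp\sqrt{p/n}$ in the $S_1$-norm, such that any procedure for identifying a member from $n$ clean samples has worst-case error probability at least $1/4$.
\end{lemma}

\begin{proof}
For bounded $p$, use the two points $I$ and $(1+c/\sqrt n)I$. Now let $p$ be large. At least half of all symmetric sign matrices have spectral norm at most $C\sqrt p$. Greedy packing selects $e^{cp^2}$ of these with pairwise $\|H-H'\|_F^2\ge cp^2$. Then
\[
\|H-H'\|_{S_1}\ge\|H-H'\|_F^2/\|H-H'\|_\op\ge cp^{3/2}.
\]
For small $c_0$, the matrices $I+c_0H/\sqrt n$ lie in $\Theta_2$. The corresponding laws of the sample have KL divergence at most $c_0^2p^2/2$ from $\gamma_I^{\otimes n}$. Fano's inequality completes the proof.
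\end{proof}

\subsection{Proof of Theorem~\ref{ThmFree}}
\label{AppFree}

\paragraph{Upper bound.} The assumption on $n$ gives $\delta\le1/2$. The feasible set of~\eqref{EqnRidge} is nonempty and closed, and it forces $\sigma_\Sigma\le2(\widehat\sigma+\sigma_\Gamma)$. The minimum is therefore attained.

For independent standard Gaussian vectors $g_i$, symmetrization and contraction give
\[
\E\sup_{|u|=1}\Big|\frac1n\sum_{i=1}^n|u^Tg_i|-\sqrt{2/\pi}\Big|\le4\sqrt{p/n}.
\]
The supremum is an $n^{-1/2}$-Lipschitz function of $(g_1,\dots,g_n)$. It is thus at most $7\sqrt{p/n}$ with probability at least $1-e^{-9/2}$. We work on this event, with $Z_i=\Sigma^{*1/2}g_i$, and on the event~\eqref{EqnBudget}.

Let $\Gamma^*$ be the matrix $\Gamma_\Delta$ in~\eqref{EqnReweight}, for $\Delta$ uniform on $\Delta_1,\dots,\Delta_n$. Since $7\sqrt{\pi/2}<9$, the pair $(\Sigma^*,\Gamma^*)$ satisfies~\eqref{EqnRidge}. Hence $\ell(\widehat\Gamma^{1/2})\le\ell(\Gamma^{*1/2})\le CT\epsilon$. Adding the two constraints gives
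\[
|\sigma_{\Sighat}-\sigma_{\Sigma^*}|\le\sigma_{\widehat\Gamma}+\sigma_{\Gamma^*}+2\delta\sigma_{\Sigma^*}+\tfrac12|\sigma_{\Sighat}-\sigma_{\Sigma^*}|.
\]
By Lemma~\ref{LemCoupling}, there is a jointly Gaussian coupling of $\gamma_{\Sigma^*}$ and $\gamma_{\Sighat}$ with
\begin{equation}
\label{EqnCovBound}
\Cov(X-Y)\preceq\Gamma+32\delta^2\Sigma^*,\qquad\text{where }\Gamma=16(\widehat\Gamma+\Gamma^*)\text{ and }\ell(\Gamma^{1/2})\le CT\epsilon.
\end{equation}
The upper bound follows from~\eqref{EqnIdeal} and the triangle inequality.

\paragraph{Lower bound.} For the term $\epsilon$, apply~\eqref{EqnTwoPoint} to $A=0$ and any $B$ with $\ell(B^{1/2})=\epsilon$.

For the other term, we follow \citet{lewis} and let $U$ maximize $|\det U|$ subject to $\ell(U)\le1$. For $t\ge0$ and square $V$, maximality gives $|\det(U+tV)|\le|\det U|\,(1+t\ell(V))^p$. Differentiating at $t=0$ gives $\tr(U^{-1}V)\le p\,\ell(V)$. By~\eqref{EqnIdeal}, it follows that $\|U^{-1}V\|_{S_1}\le p\,\ell(V)$ for $V$ of any width.

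For $A\in\Theta_2$, the matrix $\widetilde A=\frac12R^2UAU^T$ belongs to the class. Take a jointly Gaussian coupling of $\gamma_{\widetilde A}$ and $\gamma_{\widetilde B}$, and multiply it by $\sqrt2R^{-1}U^{-1}$. The result couples $\gamma_A$ and $\gamma_B$, so~\eqref{EqnDifference} yields
\[
\|A-B\|_{S_1}\le\frac{4p}{R}\,\Wlin(\gamma_{\widetilde A},\gamma_{\widetilde B}).
\]
The map $U$ is invertible, so Lemma~\ref{LemFano} applies to the transformed family and gives $\risk\gtrsim R\sqrt{p/n}$. \qed

\subsection{Proof of Theorem~\ref{ThmSchatten}}
\label{AppSchatten}

Constants in this proof may depend on $r$ and $M$.

\paragraph{Upper bound when $r\ge2$ or $s\ge2$.} Measured in the Euclidean norm, the contamination level is at most $\epsilon_2=\epsilon p^{\max\{0,1/2-1/r\}}$. Apply the estimator~\eqref{EqnRidge} with the Euclidean norm and $\Theta=\Theta_M$. By~\eqref{EqnCovBound} and~\eqref{EqnIdeal}, the resulting coupling satisfies
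\[
G-F=\Gamma^{1/2}J_1+\sqrt{32}\,\delta\,\Sigma^{*1/2}J_2,\qquad\|J_1\|_\op,\|J_2\|_\op\le1,\qquad\|\Gamma^{1/2}\|_F\lesssim\epsilon_2.
\]
Then~\eqref{EqnDifference} gives $\Sighat-\Sigma^*=E_1+E_2$, with $\|E_1\|_F\lesssim\epsilon_2$ and $\|E_2\|_\op\lesssim\sqrt{p/n}$. Hence
\[
\|\Sighat-\Sigma^*\|_{S_s}\lesssim\epsilon_2\,p^{\max\{0,1/s-1/2\}}+p^{1/s}\sqrt{p/n}.
\]
In the present cases, the first term equals $\epsilon p^\alpha$.

\paragraph{Upper bound when $r<2$ and $s<2$.} Apply Theorem~\ref{ThmUpper} with $D=p^2$, noting that $K$ is bounded in terms of $r$. We have $\|E\|_{S_s}\le p^{1/s-1/2}\|E\|_F\lesssim p^{1/s}\sqrt{p/n}$. Let $V_i$ denote the rows of $V$. Concavity of $x\mapsto x^{r/2}$ and Jensen's inequality give
\[
\|V\|_{S_r}=\big(\tr(VV^T)^{r/2}\big)^{1/r}\le\Big(\sum_i|V_i|^r\Big)^{1/r}\le\sqrt{\pi/2}\;\E\|Vg\|_r\lesssim\epsilon.
\]
Thus $\|V\|_{S_s}\lesssim\epsilon p^{\max\{0,1/s-1/r\}}=\epsilon p^\alpha$.

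\paragraph{Lower bound.} Lemma~\ref{LemFano} and the inequality $\|\cdot\|_{S_s}\ge p^{1/s-1}\|\cdot\|_{S_1}$ give the first term. For the second, apply~\eqref{EqnTwoPoint} with $A=I$ and the following $B\in\Theta_2$:
\begin{itemize}
\item If $\alpha=0$, take $B=I+\epsilon e_1e_1^T$.
\item If $\alpha>0$ and $s>2$, take $B=I+\epsilon p^\alpha uu^T$, where $u=p^{-1/2}(1,\dots,1)^T$ has $\|u\|_r=p^{-\alpha}$.
\item If $\alpha>0$, $s\le2$, and $r<\infty$, take $B=(1+c\epsilon p^{-1/r})I$, noting that $\E\|g\|_r\lesssim p^{1/r}$.
\item If $s\le2$ and $r=\infty$, take $B=I+(\epsilon/8)H_0$.
\end{itemize}
In the first three cases, the coupling $(g,B^{1/2}g)$ shows that $W_1\le\epsilon$. In the last case, this follows from~\eqref{EqnHadamard} for $p\ge2$, and from the same coupling for $p=1$. In every case, $\|B-I\|_{S_s}\gtrsim\epsilon p^\alpha$. \qed

\section{Proof for linear regression}
\label{AppReg}

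We prove Theorem~\ref{ThmReg}. The covariance matrix of $(X,Y)$ is
\[
\Sigma_\beta=\begin{pmatrix}I&\beta\\ \beta^T&1+|\beta|^2\end{pmatrix}\in\Theta_4.
\]
For each support of size $k$, these matrices lie in an affine space of dimension $k+1$. The model therefore has dimension at most $D=1+k\log(ep/k)$.

\paragraph{Upper bound.} Theorem~\ref{ThmUpper} gives $\Sigma_{\widehat\beta}-\Sigma_{\beta^*}=V+V^T+E$. Let $e=e_{p+1}$, and let $u$ be the unit vector in the direction of $(\widehat\beta-\beta^*,0)$. It has at most $2k$ nonzero entries, so $\|u\|_*\le(2k)^b$. Since $|V^Tx|\le\|x\|_*\ell(V)$ for all $x$,
\[
|\widehat\beta-\beta^*|=u^T(V+V^T+E)e\le\big((2k)^b+1\big)\ell(V)+\|E\|_F\lesssim\epsilon k^b+\sqrt{D/n}.
\]

\paragraph{Lower bound.} Choose a $k$-sparse unit vector $u\in\real^p$ with $\|u\|_r=k^{-b}$. For $r\ge2$, take $k$ equal entries, and for $r<2$, take $u=e_1$. Identify $u$ with $(u,0)$. Then $\Sigma_{tu}-\Sigma_{-tu}=V+V^T$ with $V=2tue^T$ and $\ell(V)=2tk^{-b}$. Theorem~\ref{ThmLower} with $t=c\epsilon k^b$ gives $\risk\gtrsim\epsilon k^b$.

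The remaining term is the usual lower bound for clean data \citep[cf.][]{rwy}. The $k$-sparse unit vectors have a $c$-packing whose cardinality has logarithm at least $ck\log(ep/k)$. The KL divergence between the laws of the sample under $\beta$ and $\beta'$ is $n|\beta-\beta'|^2/2$. Scale the packing by a small multiple of $\sqrt{k\log(ep/k)/n}$ and apply Fano's inequality, or a two-point bound if $k\log(ep/k)$ is bounded. \qed

\end{document}
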